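# A Short Convergence Proof for Distributed Optimization with Adaptive Stepsizes, with a Corrected Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent gradient-tracking method lets every agent choose its own stepsize from a curvature estimate. Its main theorem asserts a mean-square error $\mathcal O(\gamma^T)+\mathcal O(\sigma^2/|\mathcal B|)$ with $\gamma=\max\{1-\frac{\mu}{4L},\frac{91}{92}\}$. We show that this statement is false in its full generality, and we give a short proof of a corrected one. For $m\ge5$ agents and all admissible algorithm parameters, the bound holds with $\frac14$ replaced by $\frac23\sqrt{r/m}$, where $r$ is a parameter of the stepsize rule. The same is true for $m\in\{3,4\}$ and $r\ge\frac12$. In these cases the original rate follows whenever $m\le7r$. Counterexamples show that the rate must depend on both $m$ and $r$, and that a single agent may fail to converge at all.

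## 1 Introduction

Adaptive stepsizes are attractive in distributed optimization because they spare the agents from agreeing on a stepsize in advance. Anonymous (n.d.), called *the source* below, proposes such a method for stochastic, smooth, strongly convex problems. Its Theorem 1 states that, with enough consensus rounds per iteration,

$$\mathbb E\|x_i^T-x^*\|^2\le\mathcal O(\gamma^T)+\mathcal O\Big(\frac{\sigma^2}{|\mathcal B|}\Big),\qquad \gamma=\max\Big\{1-\frac{\mu}{4L},\frac{91}{92}\Big\}.\tag{1}$$

The argument given there uses about eighty numbered displays and nine parameters for Young's inequality.

However, (1) cannot be proved at full strength, because it fails even for $f_i(x)=x^2/2$ with exact gradients. We therefore correct the statement as well as shorten the proof. The contributions are the following.

1. We prove the bound in (1) with a corrected rate for $m\ge5$, and for $m\in\{3,4\}$ with $r\ge\frac12$ (Theorem 1). We recover the original rate when $m\le7r$. This includes $m=5$, $r=0.99$, the source's main experimental configuration.
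2. The proof has one error variable and one small parameter. If recent errors are small relative to the distance to the optimum, completing a square gives a contraction. Otherwise, that distance is already bounded by the errors. Expectations are taken only at the end.
3. We disprove (1) for large $m$, for small $r$, and for $m=1$ (Propositions 1 and 2). These examples are not used in the convergence proof.

We do not settle whether a corrected theorem holds for $m=2$, or for $m\in\{3,4\}$ with $r<\frac12$.

## 2 Related work

**Adaptive stepsizes.** The rule studied here is a variant of those of Malitsky & Mishchenko (2020; 2024). We take three ideas from their analyses:

- a Lyapunov function made of the distance, the last step and a weighted objective gap;
- the use of monotonicity and convexity at consecutive iterates;
- the lower bound on a stepsize at which the curvature constraint is active.

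Their growth factor depends on the previous stepsize ratio. Here it is a constant, and the agents' stepsizes differ, which is why Lemmas 2–4 are needed. Malitsky & Mishchenko (2024) also show divergence when growth is unrestricted. Proposition 2 shows that a constant cap can fail too. It uses the interpolation theorem of Taylor et al. (2017), in the spirit of the cyclic counterexamples of Goujaud et al. (2023).

**Distributed and inexact gradient methods.** The tracking identity in Lemma 1 is standard (Pu & Nedić, 2021). So is viewing repeated consensus as an inexact centralized step (Berahas et al., 2019). Separating accurate from inaccurate iterations is familiar from line search with random models (Cartis & Scheinberg, 2018). Ghaderyan & Werner (2025) and Chen et al. (2026) prove linear convergence for other adaptive decentralized methods with exact gradients. We know of no analysis of the present algorithm other than the source's.

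**Notations.** Norms are Euclidean for vectors, Frobenius for $m\times n$ matrices, and spectral for mixing matrices. A capital letter $Z$ stacks the agents' vectors $z_i$ as rows. Their average is $\bar z$, and $\hat Z$ has rows $z_i-\bar z$. We write $[a]_+=\max\{a,0\}$ and set $a/0=\infty$ for $a>0$.

## 3 Problem formulation

The agents seek the minimizer $x^*$ of $f=\frac1m\sum_{i=1}^mf_i$ on $\mathbb R^n$. At iteration $t$, agent $i$ draws a fresh batch of size $|\mathcal B|$, which defines an estimate $g_i^t$ of $\nabla f_i$.

**Assumption 1.** *Each $f_i$ is $\mu$-strongly convex and $L$-smooth. The estimates are unbiased and satisfy $\mathbb E\|g_i^t(x)-\nabla f_i(x)\|^2\le\sigma^2/|\mathcal B|$.*

As in equation (22) of the source, we take the variance bound to hold at the points where the algorithm evaluates gradients. This follows from independence for every evaluation except $g_i^0(x_i^1)$, which reuses the initial batch.

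**Assumption 2.** *The mixing matrix $W$ is symmetric, $W\mathbf 1=\mathbf 1$, and $\rho=\|W-\mathbf 1\mathbf 1^\top/m\|<1$.*

The source also requires at least $M_0$ consensus rounds. Its formula (79) for $M_0$ involves the largest and smallest stepsizes of the whole run, treated as positive finite constants. We make this hypothesis explicit.

**Assumption 3.** *There are constants with $0<\eta_{\min}\le\eta_i^t\le\eta_{\max}<\infty$ for all $i$ and $t$, almost surely.*

This is a real restriction on the trajectory. Remark 1 shows how to enforce it.

## 4 Algorithm design

We restate the source's method in matrix form. Fix $\beta\in(1,1.36)$, $r\in(0,1)$ and an integer $M\ge1$. Put $c=0.7\sqrt r$ and $P=W^M$, and let $g^t(X)$ have rows $g_i^t(x_i)$.

**Algorithm 1** (Anonymous, n.d.). Choose $X^0$ and $\eta_i^0>0$. Set $g^{-1}=g^0$, $Y_1^0=g^0(X^0)$ and $Y_2^0=Pg^0(X^0)$. For $t\ge0$, with $D^t=\operatorname{diag}(\eta_1^t,\dots,\eta_m^t)$, compute

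$$\begin{aligned}
X^{t+1}&=P\,(X^t-D^tY_1^t),\\
Y_1^{t+1}&=P\,\big(Y_1^t+g^t(X^{t+1})-g^{t-1}(X^t)\big),\\
Y_2^{t+1}&=P\,\big(Y_2^t+g^{t+1}(X^{t+1})-g^t(X^t)\big),
\end{aligned}\tag{2}$$

$$L_i^{t+1}=\frac{\|y_{i,1}^{t+1}-y_{i,2}^t\|}{\|x_i^{t+1}-x_i^t\|},\qquad
\eta_i^{t+1}=\eta_i^t\min\Bigg\{\beta,\frac{c}{\sqrt{[m(\eta_i^tL_i^{t+1})^2-1]_+}}\Bigg\}.\tag{3}$$

If $x_i^{t+1}=x_i^t$, set $L_i^{t+1}=1$.

## 5 Convergence results

Let $\Delta_0=\sum_i(\|x_i^0-x^*\|^2+\|\nabla f_i(x_i^0)\|^2)$. The following theorem is proved in Appendix B.

**Theorem 1.** *Let $m\ge5$, or let $m\in\{3,4\}$ and $r\ge\frac12$. There is a constant $C$, depending only on $\mu,L,m,\beta,r,\eta_{\min},\eta_{\max}$, with the following property. If Assumptions 1–3 hold and $\rho^M\le1/C$, then for every agent $i$, every $T\ge0$ and every batch size,*

$$\mathbb E\|x_i^T-x^*\|^2\le C\Delta_0\gamma^T+C\frac{\sigma^2}{|\mathcal B|},$$

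*where*

$$\gamma=\max\Big\{1-\mu\eta_*,\frac{91}{92}\Big\},\qquad \eta_*=\max\Big\{\frac{2}{3L}\sqrt{\frac rm},\ \frac{\eta_{\min}}2\Big\}.$$

*In particular, (1) holds with its original rate if $m\le7r$ or $\eta_{\min}\ge1/(2L)$.*

The source uses the condition $\eta_{\min}\ge1/(2L)$ without proof when it passes from its (51) to its (44). That condition fails in Proposition 1 below.

For $\rho>0$, our requirement on $M$ reads $M\ge\log C/\log(1/\rho)$. Like the source's threshold, it is independent of $T$, $\sigma$ and $|\mathcal B|$. We do not claim the numerical value in the source's (79), which involves an undefined constant $b_1$.

Taking $\sigma=0$ gives the corrected form of the source's Theorem 2.

**Corollary 1.** *Under the hypotheses of Theorem 1, exact gradients give $\|x_i^T-x^*\|^2\le C\Delta_0\gamma^T$.*

## 6 Counterexamples

Both propositions use exact gradients and satisfy Assumptions 1–3. Their trajectories do not depend on $M$, so no choice of $M_0$ excludes them. The proofs are in Appendix C.

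**Proposition 1.** *Let $f_i(x)=x^2/2$, $x_i^0=1$ and $\eta_i^0=1/\sqrt m$. Then (1) fails*

*(a) for every $m\ge10^5$ and all admissible $\beta,r$;*

*(b) for every $m\ge2$ and every admissible $\beta$, with a suitable small $r$.*

**Proposition 2.** *Let $m=1$ and $(\beta,r)=(1.35,0.99)$. There are a smooth, strongly convex function and an initialization for which Algorithm 1 is periodic and never visits $x^*$.*

These values of $\beta$ and $r$ are the source's recommended defaults. Proposition 2 also shows that deleting the factor $m$ from (3), as the source's Algorithm 2 does, cannot repair (1). Any number of identical agents would then follow the same cycle.

## 7 Conclusion

Algorithm 1 converges linearly to a neighborhood of squared radius $\mathcal O(\sigma^2/|\mathcal B|)$ under the conditions of Theorem 1, by a short pathwise argument. Its rate necessarily depends on $m$ and $r$. The small networks excluded from Theorem 1, other than $m=1$, remain open. So does the exact range of parameters in which the original rate holds.

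## References

Anonymous. Eliminating steady-state oscillations in distributed optimization and learning via adaptive stepsize. Manuscript under double-blind review, n.d.

A. S. Berahas, R. Bollapragada, N. S. Keskar, and E. Wei. Balancing communication and computation in distributed optimization. *IEEE Transactions on Automatic Control*, 64(8):3141–3155, 2019.

C. Cartis and K. Scheinberg. Global convergence rate analysis of unconstrained optimization methods based on probabilistic models. *Mathematical Programming*, 169:337–375, 2018.

X. Chen, I. Kuruzov, and G. Scutari. A line-search-free method for adaptive decentralized optimization. arXiv:2605.00711, 2026.

D. Ghaderyan and S. Werner. AdGT: Decentralized gradient tracking with adaptive per-agent stepsizes. arXiv:2504.15196, 2025.

B. Goujaud, A. Dieuleveut, and A. Taylor. Counter-examples in first-order optimization: A constructive approach. *IEEE Control Systems Letters*, 7, 2023.

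Y. Malitsky and K. Mishchenko. Adaptive gradient descent without descent. In *International Conference on Machine Learning*, 2020.

Y. Malitsky and K. Mishchenko. Adaptive proximal gradient method for convex optimization. *Advances in Neural Information Processing Systems*, 37, 2024.

S. Pu and A. Nedić. Distributed stochastic gradient tracking methods. *Mathematical Programming*, 187:409–457, 2021.

A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161:307–345, 2017.

# Appendix

## A Notations

Put $R=\sqrt{\beta^2+c^2}$ and

$$u_t=\bar x^t-x^*,\qquad G_t=\nabla f(\bar x^t),\qquad s_t=\bar\eta^tG_t,\qquad F_t=\bar\eta^t\big(f(\bar x^t)-f(x^*)\big).$$

Let $\nabla^t$ have rows $\nabla f_i(x_i^t)$. The sampling error and the total error are

$$\zeta_t=\|g^{t-1}(X^t)-\nabla^t\|+\|g^t(X^t)-\nabla^t\|,\qquad e_t=\|\hat X^t\|+\|\hat Y_1^t\|+\|\hat Y_2^t\|+\zeta_t.$$

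Assumption 1 gives $\mathbb E\zeta_t^2\le4m\sigma^2/|\mathcal B|$. We use no other property of the noise.

In Appendix B, $C$ and the constants in $O(\cdot)$ may change from line to line. They depend only on the quantities listed in Theorem 1. The parameter $\varepsilon>0$ is sufficiently small in terms of the same quantities. Iteration $k$ is called **accurate** if

$$e_k+e_{k+1}<\varepsilon\|u_k\|.$$

Let $N$ be the least integer with $\beta^N>\eta_{\max}/\eta_{\min}$.

## B Results of Algorithm 1

### B.1 Technical lemmas

**Lemma 1.** *For all $t\ge0$, all agents $i$, and $j\in\{1,2\}$,*

$$\|x_i^t-\bar x^t\|+\|y_{i,j}^t-G_t\|+\|u_{t+1}-u_t+s_t\|\le Ce_t,\tag{4}$$

$$\|u_{t+1}\|\le C(\|u_t\|+e_t),\qquad e_{t+1}\le C\rho^M(\|u_t\|+e_t)+C\zeta_{t+1}.\tag{5}$$

*Proof.* Since $P$ preserves averages, (2) telescopes to $\bar y_1^t=\frac1m\sum_ig_i^{t-1}(x_i^t)$ and $\bar y_2^t=\frac1m\sum_ig_i^t(x_i^t)$. Both are within $\zeta_t+L\|\hat X^t\|$ of $G_t$. Together with

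$$u_{t+1}-u_t+s_t=\frac1m\sum_i\eta_i^t(G_t-y_{i,1}^t),$$

this proves (4). Since $\|G_t\|\le L\|u_t\|$, the norms of $u_{t+1}$, of $Y_1^t$, and of

$$X^{t+1}-X^t=(P-I)\hat X^t-PD^tY_1^t$$

are at most $C(\|u_t\|+e_t)$. By smoothness, each line of (2) therefore has the form $Z^+=P(Z+E)$ with $\|E\|\le C(\|u_t\|+e_t+\zeta_{t+1})$. The inequality $\|\hat Z^+\|\le\rho^M(\|\hat Z\|+\|E\|)$ completes the proof. □

The next lemma controls the effect of unequal stepsizes. Define

$$\psi(v)=\sqrt{\frac{c^2+v^2}{m}}-\frac{cv}{R},\qquad \nu=\frac{\psi(0)}m+\frac{m-1}{m}\max\{\psi(0),\psi(\beta)\}.$$

**Lemma 2.** *Suppose iterations $t-N-1,\dots,t-1$ are accurate. Put $\theta=\bar\eta^t/\bar\eta^{t-1}\le\beta$ and $\kappa=\bar\eta^t\|G_t-G_{t-1}\|/\|s_{t-1}\|$. Then*

$$\bar\eta^t\ge\frac{c}{L\sqrt m}-O(\varepsilon),\qquad \kappa\le\min\Big\{\frac R{\sqrt m},\ \theta+\nu\Big\}+O(\varepsilon).$$

*Proof.* Let $k$ be accurate. As $\|s_k\|\ge\mu\eta_{\min}\|u_k\|>0$, we have $e_k+e_{k+1}=O(\varepsilon)\|s_k\|$. By (4), up to errors of this size, both $u_{k+1}-u_k$ and $x_i^{k+1}-x_i^k$ equal $-s_k$, and $y_{i,1}^{k+1}-y_{i,2}^k$ equals $G_{k+1}-G_k$. Strong convexity and smoothness then show that all agents measure nearly the same curvature:

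$$L_i^{k+1}=(1+O(\varepsilon))\frac{\|G_{k+1}-G_k\|}{\|s_k\|}\in[\mu-O(\varepsilon),\,L+O(\varepsilon)].\tag{6}$$

With $\theta_i^{k+1}=\eta_i^{k+1}/\eta_i^k$, rule (3) gives

$$m(\eta_i^{k+1}L_i^{k+1})^2\le c^2+(\theta_i^{k+1})^2\le R^2.\tag{7}$$

Taking square roots at $k=t-1$ and averaging yields $\kappa\le R/\sqrt m+O(\varepsilon)$.

Say that agent $i$ is *cut* at iteration $k$ if $\theta_i^{k+1}<\beta$. The first inequality in (7) is then an equality, so its left side is at least $c^2$. If $k$ is accurate, (6) and (7) give

$$\eta_i^{k+1}\ge(1-O(\varepsilon))\max\Big\{\frac{c}{L\sqrt m},\ \frac cR\,\bar\eta^{k+1}\Big\}.\tag{8}$$

This inequality persists while the agent is not cut, because the left side grows by the factor $\beta$ and the right side by at most $\beta$. By the choice of $N$, every agent is cut at one of the iterations $t-N-1,\dots,t-2$. Thus (8) holds for all agents at $k=t-2$ and at $k=t-1$. In particular, the lower bound on $\bar\eta^t$ holds.

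Finally, (7), the convexity of $\psi$, and (8) at $k=t-2$ give

$$\eta_i^tL_i^t\le\frac cR\theta_i^t+\psi(\theta_i^t)\le\frac{\eta_i^t}{\bar\eta^{t-1}}+\max\{\psi(0),\psi(\beta)\}+O(\varepsilon).$$

At least one agent has $\eta_i^{t-1}\ge\bar\eta^{t-1}$. For that agent, (7) gives the better bound $\eta_i^tL_i^t\le\theta_i^t+\psi(0)\le\eta_i^t/\bar\eta^{t-1}+\psi(0)$. Averaging and using (6) yields $\kappa\le\theta+\nu+O(\varepsilon)$. □

The restriction on $(m,r)$ enters only through the following numerical fact.

**Lemma 3.** *For $(m,r)$ as in Theorem 1, there is $h\in\{0.55,0.7\}$ such that, with $\lambda=0.989-0.371h$,*

$$\max\big\{(h+\nu)^2,\ (1.36-h)^2+R^2/m\big\}\le h^2+\lambda.$$

*Proof.* Throughout the parameter range, $\beta/R>0.8$ and $c/R<0.6$.

If $r\ge\frac12$ and $m\ge3$, take $h=0.7$, so that $h^2+\lambda=1.2193$. We have $\psi(0)<0.4042$ and $\psi(\beta)\le R/\sqrt3-c\beta/R$. The last expression has partial derivatives $\frac{\beta}{\sqrt3R}-\frac{c^3}{R^3}>0$ in $\beta$ and $\frac{c}{\sqrt3R}-\frac{\beta^3}{R^3}<0$ in $c$. It is therefore at most its value at $(\beta,c)=(1.36,0.49)$, which is below $0.38$. Hence $\nu<0.4042$. Also $R^2/m<0.78$, so the two entries are below $1.21926$ and $1.2156$.

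If $r<\frac12$ and $m\ge5$, take $h=0.55$, so that $h^2+\lambda=1.08745$. From $\psi(\beta)\le(\beta+c)/\sqrt m-0.8c$ we get

$$\nu\le\max\Big\{\frac c{\sqrt m},\ \frac{(m-1)\beta}{m^{3/2}}+c\Big(\frac1{\sqrt m}-0.64\Big)\Big\}<0.49.$$

Also $R^2/m<0.42$, so the two entries are below $1.0816$ and $1.0761$. □

Set $A=0.989/(0.371h)>3$. This choice gives

$$A\lambda=0.989(A-1),\qquad 1.36\,Ah=0.989(1+Ah).\tag{9}$$

For $t\ge1$, define

$$V_t=\|u_t\|^2+(A-1)\|s_{t-1}\|^2+2(1+Ah)F_{t-1}.$$

**Lemma 4.** *If iterations $t-N-1,\dots,t-1$ are accurate, then*

$$V_{t+1}\le\big(\max\{1-\mu\bar\eta^t,\ 0.989\}+O(\varepsilon)\big)V_t.$$

*Proof.* Write $a\lesssim b$ for $a\le b+O(\varepsilon)V_t$. The vectors $u_t,s_t,s_{t-1}$ have norm $O(\sqrt{V_t})$. Accuracy of iteration $t-1$ gives $e_{t-1}+e_t=O(\varepsilon)\sqrt{V_t}$. By (4), we may therefore replace $u_t-u_{t-1}$ by $-s_{t-1}$, and $u_{t+1}$ by $u_t-s_t$, at a cost of $O(\varepsilon)V_t$ in each inequality below.

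Let $w=s_t-\theta s_{t-1}=\bar\eta^t(G_t-G_{t-1})$. Then $\|w\|=\kappa\|s_{t-1}\|$, and monotonicity of $\nabla f$ gives $\langle w,s_{t-1}\rangle\lesssim0$. Consider

$$s_t-hs_{t-1}=w+(\theta-h)s_{t-1}.$$

If $\theta\le h$, the triangle inequality and Lemma 2 give

$$\|s_t-hs_{t-1}\|^2\le(\kappa+h-\theta)^2\|s_{t-1}\|^2\lesssim(h+\nu)^2\|s_{t-1}\|^2.$$

If $\theta>h$, expanding the square and dropping the cross term gives

$$\|s_t-hs_{t-1}\|^2\lesssim\big(R^2/m+(1.36-h)^2\big)\|s_{t-1}\|^2.$$

In both cases, Lemma 3 yields $\|s_t\|^2\lesssim\lambda\|s_{t-1}\|^2+2h\langle s_t,s_{t-1}\rangle$. By convexity,

$$\langle s_t,s_{t-1}\rangle\lesssim\bar\eta^t\big(f(\bar x^{t-1})-f(\bar x^t)\big)=\theta F_{t-1}-F_t\le1.36F_{t-1}-F_t.$$

Hence

$$\|s_t\|^2+2hF_t\lesssim\lambda\|s_{t-1}\|^2+2h\cdot1.36\,F_{t-1}.\tag{10}$$

Strong convexity gives $2\langle s_t,u_t\rangle\ge2F_t+\mu\bar\eta^t\|u_t\|^2$, so

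$$\|u_{t+1}\|^2-\|s_t\|^2+2F_t\lesssim(1-\mu\bar\eta^t)\|u_t\|^2.\tag{11}$$

Add $A$ times (10) to (11) and use (9). □

### B.2 Proof of Theorem 1

Let $t\ge N+1$ and put $H_t=\sum_{j=0}^t2^{j-t}e_j^2$.

Suppose first that iterations $t-N-1,\dots,t-1$ are all accurate. Lemma 2 and $\bar\eta^t\ge\eta_{\min}$ give $\bar\eta^t\ge1.05\,\eta_*-O(\varepsilon)$. Also $0.989<91/92$. By Lemma 4, we can fix $\varepsilon$ and a constant $\gamma'\in[0.989,\gamma)$ such that $V_{t+1}\le\gamma'V_t$ in this case.

Suppose instead that one of these iterations, say $k$, is not accurate. Then $\|u_k\|\le(e_k+e_{k+1})/\varepsilon$. Smoothness and repeated use of the first bound in (5) give

$$V_{t+1}\le C(\|u_t\|+e_t)^2\le C\sum_{j=t-N-1}^te_j^2\le KH_t$$

for a constant $K\ge1$.

Thus $V_{t+1}\le\gamma'V_t+KH_t$ in both cases. Put $\Phi_t=V_t+4KH_t$. Using $H_{t+1}=\frac12H_t+e_{t+1}^2$, the bound $\gamma'\ge\frac34$, and (5), we obtain

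$$\Phi_{t+1}\le\gamma'V_t+3KH_t+4Ke_{t+1}^2\le(\gamma'+C\rho^{2M})\Phi_t+C\zeta_{t+1}^2.$$

When $C\rho^{2M}\le\gamma-\gamma'$, taking expectations gives

$$\mathbb E\Phi_{t+1}\le\gamma\,\mathbb E\Phi_t+C\sigma^2/|\mathcal B|\qquad(t\ge N+1).\tag{12}$$

The initialization gives $\|u_0\|+e_0\le C(\sqrt{\Delta_0}+\zeta_0)$. With the same definitions of $H_t$ and $\Phi_t$ for $1\le t\le N+1$, (5) then gives $\mathbb E\Phi_t\le C(\Delta_0+\sigma^2/|\mathcal B|)$ for those $t$. Iterating (12) and using $\|x_i^T-x^*\|^2\le2\Phi_T$ proves the bound for $T\ge1$. The case $T=0$ is immediate.

Finally, each of the conditions $m\le7r$ and $\eta_{\min}\ge1/(2L)$ implies $\eta_*\ge1/(4L)$. □

**Remark 1.** Suppose each stepsize from (3) is projected onto a fixed interval $[\eta_{\min},\eta_{\max}]\subset(0,\infty)$ containing $\frac2{3L}\sqrt{r/m}$, $1/\mu$ and the initial stepsizes. Assumption 3 then holds by construction. By (6), (7) and the equality case of (7), the projection is inactive at accurate iterations when $\varepsilon$ is small. The proof uses (3) only at those iterations, so Theorem 1 holds for this variant under Assumptions 1 and 2 alone.

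## C Proofs of the counterexamples

### C.1 Proof of Proposition 1

Here $\mu=L=1$ and $\sigma=0$, so (1) asserts $|x^T|^2=\mathcal O((91/92)^T)$. The agents remain identical for every $W$ and $M$, with $y_{i,1}^t=y_{i,2}^t=x^t$ and $L_i^t=1$. Writing $a_t=\sqrt m\,\eta^t$, we have

$$x^{t+1}=\Big(1-\frac{a_t}{\sqrt m}\Big)x^t,\qquad a_{t+1}=\min\Big\{\beta a_t,\frac{ca_t}{\sqrt{[a_t^2-1]_+}}\Big\},\qquad a_0=1.$$

Induction and (7) give $c\le a_t\le R<1.53$, so Assumption 3 holds.

(a) For $m\ge10^5$, we get $|x^T|^2\ge(1-3.06/\sqrt m)^T\ge0.99^T$. This contradicts (1), since $0.99>91/92$.

(b) For a large integer $k$, choose $r$ so that $c=\beta^{-k-1}\sqrt{\beta^2-1}$. Then $a_t$ cycles through $\beta^{-k},\dots,\beta^{-1},1,\beta$. Each period of $k+2$ iterations multiplies $x^t$ by at least

$$\prod_{j\ge0}\big(1-\beta^{1-j}/\sqrt2\big)>0,$$

which does not depend on $k$. Hence $\lim_{T\to\infty}|x^T|^{2/T}>91/92$ for large $k$. □

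### C.2 Proof of Proposition 2

With one agent, an iteration at a point with gradient $g\neq0$ is

$$x^+=x-\eta g,\qquad \eta^+=\eta\min\Big\{\beta,\frac c{\sqrt{[q^2-1]_+}}\Big\},\qquad q=\frac{\|g^+-g\|}{\|g\|}.$$

We use two consequences.

- **(G)** If $q\le1.1$, then $\eta^+=\beta\eta$.
- **(S)** If $g^+=Sv$ with $\|v\|=1$, the next step has length $\eta^+S\to c\,\|x^+-x\|$ as $S\to\infty$, uniformly in $v$.

Note that $\sqrt2\,c\in(0.98,0.99)$. We prescribe points, gradients and values along a cycle, and then interpolate them.

**Interpolation.** Theorem 4 of Taylor et al. (2017) states the following for $0\le\mu<L$. Finitely many triples $(x,g,\phi)$ are points, gradients and values of an $L$-smooth, $\mu$-strongly convex function if and only if every ordered pair satisfies

$$\phi'-\phi-\langle g,x'-x\rangle\ge\frac{\frac1L\|g'-g\|^2+\mu\|x'-x\|^2-\frac{2\mu}L\langle g'-g,x'-x\rangle}{2(1-\mu/L)}.$$

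The right side tends to zero as $\mu\to0$ and $L\to\infty$. It therefore suffices to make the left side positive for all distinct pairs. Call such data *strict*.

**Adding two points.** Suppose we have strict data with positive values. Add points $p,p'$ with gradients $Sv,Sv'$. With $\delta=0.01$, assume that

$$\langle v,p-p'\rangle>\langle v',p-p'\rangle>0,\qquad \langle v,p'-z\rangle\ge\delta,\qquad\langle v',p'-z\rangle\ge\delta\tag{13}$$

for every old point $z$. Assign the value $S\delta$ to $p'$, and $S\delta+\frac S2\langle v+v',p-p'\rangle$ to $p$.

The first condition makes the new pair strict. The other two make both new tangent planes nonpositive at every old point. For large $S$, the new values exceed all old tangent planes at $p$ and $p'$. Thus the enlarged data are strict, with positive values. The required size of $S$ depends only on bounds for the old data and for $p,p'$.

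**Stage 1: the stepsize grows.** Let $J=21$, and let $b_0,\dots,b_J$ be the standard basis of $\mathbb R^{J+1}$. Give $z_0=0$ the gradient $1.3(b_0-b_1)$. For $1\le j\le k$, give

$$z_j=z_{j-1}+\beta^{-j}(3-1/j)\,b_0$$

the gradient $(3-1/j)b_0$. The slopes along this axis strictly increase with $j$. Assigning the value $1$ to $z_0$ and integrating the slopes by the trapezoid rule gives strict data with positive values. These data are bounded uniformly in $k$, and $\|z_k\|<9$.

Start at $z_k$ with stepsize $\beta^{-k}$. By (G), the algorithm visits $z_{k-1},\dots,z_0$ and then $p_1=1.3(b_1-b_0)$.

**Stage 2: the steps lengthen.** Put $d_j=1.3^j$. Suppose $1\le j<J$, the algorithm has reached $p_j$ by the step $d_j(b_j-b_{j-1})$, and all earlier points lie in the span of $b_0,\dots,b_{j-1}$.

Give $p_j$ the gradient $Sv$ with $v=b_j$. By (S), for large $S$ the next point is $p_j'=p_j-\alpha d_jb_j$ with $\alpha\in(0.98,0.99)$. Give $p_j'$ the gradient $Sv'$, where

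$$v'=\tau(b_j-b_{j+1}),\qquad\tau=\frac{1.3}{\beta\alpha}\in(0.97,0.99).$$

Then $q^2=(1-\tau)^2+\tau^2<1$. By (G), the next point is $p_{j+1}=p_j'+d_{j+1}(b_{j+1}-b_j)$. Condition (13) holds because $0<\tau<1$ and $\tau(1-\alpha)d_j>0.01$. At each $j$, fix a sufficiently large $S$ independent of $k$.

**Stage 3: the return.** Put $p=p_J$. Its coordinate $J$ is $d_J$, and for $j<J$ its coordinate $j$ lies in $[-d_{j+1},-0.98\,d_{j+1}]$. At every earlier point, each coordinate $j<J$ is at least that of $p$, coordinate $J-1$ is nonnegative, and coordinate $J$ is zero. Consequently, for all earlier points $z,z'$,

$$\langle p-z,p-z'\rangle\ge1.96\,d_J^2,\qquad \|p\|^2\le d_J^2\Big(1+\sum_{j\ge0}1.3^{-2j}\Big)<3.45\,d_J^2.\tag{14}$$

Since $d_J>247$ and $\|z_k\|<9$, the distance $\Lambda=\|p-z_k\|$ lies in $[1.4\,d_J,1.9\,d_J]$.

Give $p$ the gradient $Sv$ with $v=(p-z_k)/\Lambda$. For large $S$, the next point is $p'=p-\alpha d_Jv$ with $\alpha\in(0.98,0.99)$. Give $p'$ the gradient $S\tau v$, where

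$$\tau=\frac{\Lambda-\alpha d_J}{\beta\alpha d_J}\in(0.3,0.7).$$

By (G), the next point is exactly $z_k$. By (14), every earlier point $z$ satisfies

$$\langle v,p'-z\rangle\ge(1.96/1.9-0.99)\,d_J>1,$$

so (13) holds. For $S\ge100$, (G) also applies on arrival at $z_k$, where the stepsize becomes $\beta^2\alpha d_J/S$.

All of Stage 3 is valid for $S\ge S_0$, with $S_0$ independent of $k$. Choose $k$ so that $\beta^{-k}<0.98\,\beta^2d_J/S_0$. The returning stepsize is continuous in $S$, exceeds $\beta^{-k}$ at $S_0$, and tends to zero. It therefore equals $\beta^{-k}$ for some $S\ge S_0$.

For that $S$, both the point and the stepsize return to their initial values. Every gradient on the cycle is nonzero, so the cycle avoids $x^*$. □
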